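# HOW MANY ITERATIONS CAN GRADIENT SAMPLING SAVE IN CONVEX OPTIMIZATION?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study methods that, like the sampling subgradient method of Hu, Sim and Yang, collect first-order information in each iteration at $s$ uniformly random points of a ball contained in the domain of the objective function. Centers, radii and the use of the information are unrestricted. Consider 1-Lipschitz convex functions with domain $\mathbb R^{n-p}\times\mathbb R^p_+$ and a minimizer in the unit ball. For large $n$ and $n^2\le s\le e^n$, we prove that the optimal worst-case number of iterations for accuracy $\epsilon\le1$ is, up to absolute constants,

$$n\log\left(1+\frac1n\min\left\{\frac1{\epsilon^2},\Big(\frac{n(p+1)}{\epsilon^2\log(s+2)}\Big)^{1/3}\right\}\right).$$

The lower bound holds for all $s\le e^n$, and on $\mathbb R^n$ it holds for every sampling pattern chosen in advance. For $n\le s\le e^n$, the largest factor that sampling can save has order $(n\log s)^{1/3}$ on an affine space, but only $(\log s)^{1/3}$ on the nonnegative orthant.

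**Keywords** Gradient sampling technique; Subgradient method; Lower complexity bound; Convex optimization.

**Mathematics Subject Classification** 90C25; 90C60; 68Q25.

## 1 Introduction

The cost of minimizing a nondifferentiable convex function with one subgradient per iteration has been understood since the work of Nemirovski and Yudin [20]. Suppose that the function is 1-Lipschitz, has $n$ variables and has a minimizer in the unit ball. The subgradient method reaches accuracy $\epsilon$ in $O(\epsilon^{-2})$ iterations, and the center of gravity method does so in $O(n\log(2/\epsilon))$ iterations. The first bound is optimal at low accuracy and the second at high accuracy.

Burke et al. [6] build a descent algorithm from gradients sampled at random in a ball around the iterate. Hu, Sim and Yang [12] bring this gradient sampling (in short, GS) technique into the subgradient method for extended real-valued functions. Their algorithm, the sampling SGM, moves along a convex combination of $s$ sampled gradients and perturbs each iterate so that a sampling ball fits inside the domain. Their estimate [12, (3.8)] yields $O(\epsilon^{-2})$ iterations whatever $s$ is. In their experiments on an affine domain, however, $s$ matters: one instance takes 397, 148 and 131 iterations for $s=1$, $50$ and $500$. This raises the question of how far their guarantee can be improved by a better use of the samples.

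Improvements are known when samples may be taken anywhere in $\mathbb R^n$. Duchi et al. [11] obtain $O(n^{1/4}/\epsilon)$ iterations. Bubeck et al. [5] obtain $n^{1/3}\epsilon^{-2/3}$ iterations, up to logarithmic factors, from Gaussian samples. Carmon et al. [8] and Jambulapati et al. [13] reduce the number of gradients and the computational depth needed for that rate.

Lower bounds for methods that evaluate polynomially many gradients per iteration go back to Nemirovski [19]; see also [2, 10]. Bubeck et al. [5] show that order $\epsilon^{-2}$ iterations are necessary as long as this number is at most about $\sqrt n$. They conjecture that $n^{1/3}\epsilon^{-2/3}$ is optimal at higher accuracy. This rate is sometimes quoted as a lower bound [1, Section 9.4], but [5] does not prove it. Carmon et al. [7] prove a lower bound of order $r^{-2/3}$ for an oracle that reveals the function on balls of a prescribed radius $r$. It does not apply to a method that chooses its own radii.

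In this paper, we determine the limits of the sampling step of [12]. For the domain $\mathbb R^{n-p}\times\mathbb R^p_+$, large $n$ and $s\le e^n$, we show that the expression in the abstract is a lower bound for every method that uses this step (Theorem 3.1). For $s\ge n^2$ it is attained up to an absolute constant at every accuracy (Theorem 4.2). For example, take $\epsilon=n^{-1/2}$ and $s=n^2$. Then the optimal number of iterations has order $n^{2/3}/(\log n)^{1/3}$ on $\mathbb R^n$ and $n/(\log n)^{1/3}$ on $\mathbb R^n_+$, whereas the bound of [5] stops below $\sqrt n$.

On $\mathbb R^n$, the lower bound allows each batch to be a translate and dilate of any random pattern drawn in advance (Corollary 3.1). This proves the rate conjectured in [5] for such methods, including those whose batches are isotropic Gaussian samples about one center. On the orthant, which is the domain of two of the three experiments in [12], the requirement that the ball stay feasible removes almost the whole benefit of sampling (Theorem 5.1).

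Our results concern the worst case, and they count iterations rather than arithmetic operations. They make no claim about methods that adapt the shape of a batch to earlier answers.

The lower bound uses the idea of shielding a hard function by a wall [5] and a nested construction of the kind found in [20]. Its two counting steps are related to the perturbed leader argument [15] and to sample compression [17]. The upper bounds borrow the reuse of samples at shifted points from [5, 8], and the averaging of localization points from Lan's accelerated level method [16].

Section 2 defines the class of methods. Section 3 proves the lower bound, and Section 4 constructs methods that attain it. Section 5 computes the gain from sampling for affine spaces and for the orthant.

## 2 Methods based on gradient sampling

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\delta)$ for a closed ball, $P_S$ for the projection onto a closed convex set $S$, and $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $A\asymp A'$ means $cA'\le A\le CA'$.

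Let $X\subseteq\mathbb R^n$ be a closed convex cone with nonempty interior. A cone with empty interior, or an affine space, is covered by identifying its affine hull with $\mathbb R^n$. Let $\mathcal F(X)$ be the class of convex functions $f$ with $\operatorname{dom}f=X$ that are 1-Lipschitz on $X$ and have a minimizer $x_*$ with $\|x_*\|\le1$. We write $f_*=f(x_*)$. For Lipschitz constant $M$ and $\|x_*\|\le R$, one replaces $\epsilon$ by $\epsilon/(MR)$ throughout.

**General sampling method with sample size $s\ge0$ and $N\ge1$ iterations.**

*Step 1. (Choice of the ball)* At iteration $k$, use all earlier information, and possibly random bits, to choose $x_k$ and $\delta_k>0$ with $B(x_k,\delta_k)\subseteq X$.

*Step 2. (Sampling)* Let $\mu_{k0}=0$, and let $\mu_{k1},\dots,\mu_{ks}$ be new independent uniform points of $B(0,1)$. Obtain $f(x)$ and $\partial f(x)$ at every point of

$$\mathcal B_k=\{x_k+\delta_k\mu_{ka}:a=0,\dots,s\}.$$

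*Step 3. (Output)* After $N$ iterations, return a point $\hat x\in X$.

**Definition 2.1.** *For $0<\epsilon\le1$, let $N_s(\epsilon)$ be the least $N\ge1$ for which some such method satisfies $\mathbb P\{f(\hat x)\le f_*+\epsilon\}\ge2/3$ for every $f\in\mathcal F(X)$.*

**Remark 2.1.** *The sampling SGM belongs to this class for every choice of stepsizes, convex weights and perturbations. So do its variants with momentum or with a bundle of earlier gradients. The number $N_0(\epsilon)$ is the complexity with one query per iteration.*

The domain enters our bounds through

$$\omega=\omega(X):=\min\{\|\nu\|:B(\nu,1)\subseteq X\},$$

the length of the shortest perturbation of the apex that makes room for a unit ball. We set

$$L=\log(s+2),\qquad \Gamma=(1+\omega)\sqrt{n/L},\qquad K=(\Gamma/\epsilon)^{2/3},\qquad \Phi(t)=n\log(1+t/n).$$

The function $\Phi$ is increasing, $\Phi(t)\le t$, and $\Phi(t)\asymp t$ for $t\le n$. Also $\Phi(\lambda t)\le\lambda\Phi(t)$ for $\lambda\ge1$.

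For the lower bound we need the following assumption, in which $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.

**(A)** $X=U\times Z$ for cones $U\subseteq\mathbb R^{n_1}$ and $Z\subseteq\mathbb R^{n_2}$ such that $\mathbb R^{n_1}_+\subseteq U$ and $\omega(U)\le\omega(Z)$.

Under (A) we write $x=(u(x),z(x))$. We then have $\omega^2=\omega(U)^2+\omega(Z)^2\le2\omega(Z)^2$.

**Remark 2.2.** *Assumption (A) holds for $X=\mathbb R^{n-p}\times\mathbb R^p_+$, $0\le p\le n$, with $\omega=\sqrt p$. After a rotation, it also holds for every full-dimensional cone defined by at most $n/2$ linear inequalities.*

## 3 Lower complexity bounds

We use the following cap estimate [3, Lemma 2.2]. If $d$ is uniform on the unit sphere and $\|h\|=1$, then

$$\mathbb P\{\langle h,d\rangle>t\}\le e^{-nt^2/2},\qquad t\ge0. \tag{3.1}$$

A uniform point of the ball is such a $d$ multiplied by a number in $[0,1]$, so it satisfies (3.1) too.

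The first lemma shows that the points of a batch with small $z$-part nearly agree in each coordinate of $u$, however the ball is chosen.

**Lemma 3.1.** *Let (A) hold, $n\ge64$ and $s\le e^n$. There are random variables $\kappa_{ki}\ge0$, $i\le n_1$, depending only on $\mu_{k1},\dots,\mu_{ks}$, such that $\mathbb E\kappa_{ki}\le C/\Gamma$ and the following holds. For every ball allowed in Step 1 and every $\theta>0$,*

$$x,x'\in\mathcal B_k,\quad \|z(x)\|\le\theta,\quad\|z(x')\|\le\theta\quad\Longrightarrow\quad|u_i(x)-u_i(x')|\le\theta\kappa_{ki}.$$

*For $s=0$ one can take $\kappa_{ki}=0$.*

*Proof.* Let $s\ge1$. Let $\mathcal D$ consist of the normalized differences $\mu_{ka}-\mu_{ka'}$, $0\le a<a'\le s$. There are at most $s^2$ of them, and each is uniform on the sphere. By (3.1),

$$\mathbb E\max_{d\in\mathcal D}u_i(d)^2\le\int_0^\infty\min\{1,2s^2e^{-nt/2}\}\,dt\le CL/n.$$

We shall find a variable $D$, depending only on the $\mu_{ka}$, such that $\|x-x'\|\le D\theta$ and $\mathbb ED^2\le C/(1+\omega)^2$. The lemma then follows from the Cauchy–Schwarz inequality, with $\kappa_{ki}=D\max_{d\in\mathcal D}|u_i(d)|$.

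(a) $\omega(Z)\ge2$. Since $B(z(x_k),\delta_k)\subseteq Z$, we have $\|z(x_k)\|\ge\delta_k\omega(Z)$. Hence $\theta\ge\delta_k(\omega(Z)-1)\ge\delta_k\omega(Z)/2$. As $\|x-x'\|\le2\delta_k$, we may take $D=4/\omega(Z)\le8/(1+\omega)$.

(b) $\omega(Z)<2$, so that $\omega<3$. As $\|z(x-x')\|\le2\theta$, we may take $D=2/\min_{d\in\mathcal D}\|z(d)\|$. The product of the unit balls of $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$ lies in $B(0,\sqrt2)$. Thus, for $t\le1$ and $\mu$ uniform in $B(0,1)$,

$$\mathbb P\{\|z(d)\|\le t\}\le\mathbb P\{\|z(\mu)\|\le t\}\le2^{n/2}t^{n_2}\le(2t)^{n/2}.$$

Since $s^2\le e^{2n}$, we get $\mathbb P\{D\ge2/t\}\le(2e^4t)^{n/2}$, which gives $\mathbb ED^2\le C$. ■

We now define a random function. Fix integers $32\le m\le n_1$ and $J\ge1$, and a number $0<\lambda_0\le1$. For $0\le j\le J$ put

$$r_j=\frac{4^{-j}}{2\sqrt m},\qquad\lambda_j=5^{-j}\lambda_0,\qquad\theta_j=\frac{\lambda_jr_j}4.$$

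For $1\le j\le J$ and $1\le i\le m$, let $\xi_{ji}$ be a uniform sign and let $\gamma_{ji}$ be uniform on $[1/3,2/3]$, all independent. Set $\gamma_{0i}=1/3$, $\bar u_{0i}=r_0$ and $\bar u_{ji}=\bar u_{j-1,i}+r_j\xi_{ji}$. On $X$ define

$$h_{ji}(x)=\lambda_j\big(|u_i(x)-\bar u_{ji}|-r_j\gamma_{ji}\big),\qquad f(x)=\max\Big\{\|z(x)\|,\ \max_{0\le j\le J,\ i\le m}h_{ji}(x)\Big\}. \tag{3.2}$$

We call $h_{ji}$ a *piece of level $j$*. It is *active* at $x$ if $h_{ji}(x)=f(x)$.

We have $|\bar u_{Ji}-\bar u_{ji}|\le r_j/3$. Hence $x_*=(\bar u_{J1},\dots,\bar u_{Jm},0,\dots,0)$ lies in $X\cap B(0,1)$, and $f(x_*)=0=f_*$. Thus $f\in\mathcal F(X)$, and this remains true if some pieces are deleted from (3.2).

**Lemma 3.2.** *Let $1\le j\le J$ and $x\in X$.*

*(i) If a piece of level $j$ is active at $x$, then $f(x)\le\theta_{j-1}$.*

*(ii) If $f(x)\le\theta_j$, then $\xi_{ji}=\operatorname{sign}(u_i(x)-\bar u_{j-1,i})$ for all $i\le m$.*

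*Proof.* Since $r_j+r_{j-1}\gamma_{j-1,i}\le r_{j-1}$, we have

$$5h_{ji}(x)\le\lambda_{j-1}\big(|u_i(x)-\bar u_{j-1,i}|+r_j\big)\le h_{j-1,i}(x)+4\theta_{j-1}\le f(x)+4\theta_{j-1}.$$

This proves (i). In (ii), we have $|u_i(x)-\bar u_{ji}|\le(2/3+1/4)r_j<r_j$, which determines the sign. ■

Fix a method with $N$ iterations and put $\mathcal B_{N+1}=\{\hat x\}$. Draw all the $\mu_{ka}$ and all the random bits in advance, independently of $f$, so that runs on different functions can be compared. Deleting pieces that are inactive at a point leaves $f$ unchanged near that point. Induction on $k$ therefore gives the following property.

**(D)** If none of the deleted pieces is active on $\mathcal B_1\cup\dots\cup\mathcal B_{k-1}$, then the run on the reduced function has the same batches $\mathcal B_1,\dots,\mathcal B_k$.

Let $T_j$ be the first $k$ for which $\mathcal B_k$ contains a point with $f\le\theta_j$, and let $T_j=N+1$ if there is none. Then $1\le T_0\le\dots\le T_J\le N+1$. Let $S_j$ be the set of $i$ such that $h_{ji}$ is active at some point of $\mathcal B_1\cup\dots\cup\mathcal B_{T_j}$. The next two lemmas show that a successful method must see many pieces of every level, and that each iteration reveals few new ones.

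**Lemma 3.3.** *If $\mathbb P\{f(\hat x)\le\theta_J\}\ge2/3$, then $\mathbb E|S_j|\ge m/16$ for $1\le j\le J$.*

*Proof.* Let $I\subseteq\{1,\dots,m\}$ have $\lfloor m/8\rfloor$ elements. Obtain $f_I$ by deleting all levels above $j$ and the pieces $h_{ji}$ with $i\notin I$. In the run on $f_I$, order the points by $k$ and then by $a$. Let $x_I$ be the first one with $f_I\le\theta_j$, if there is one.

This run and the numbers $\bar u_{j-1,i}$ are independent of $(\xi_{ji})_{i\notin I}$. Hence the event

$$\mathcal E_I=\{x_I\text{ exists, and }\xi_{ji}=\operatorname{sign}(u_i(x_I)-\bar u_{j-1,i})\text{ for all }i\notin I\}$$

has probability at most $2^{-7m/8}$.

Suppose that $f(\hat x)\le\theta_J$ and $S_j\subseteq I$. Let $x$ be the first point of the run on $f$ with $f(x)\le\theta_j$. At earlier points no deleted piece is active, by Lemma 3.2(i) and the definition of $S_j$. Thus $f_I=f>\theta_j$ at those points, while $f_I(x)\le f(x)\le\theta_j$. By (D), $x_I=x$, and Lemma 3.2(ii) shows that $\mathcal E_I$ occurs. Consequently,

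$$\mathbb P\{f(\hat x)\le\theta_J,\ |S_j|\le m/8\}\le\binom m{\lfloor m/8\rfloor}2^{-7m/8}\le(8e)^{m/8}2^{-7m/8}\le2^{-m/4}.$$

It follows that $\mathbb E|S_j|\ge\frac m8\big(\frac23-2^{-8}\big)\ge m/16$. ■

**Lemma 3.4.** *Under the hypotheses of Lemma 3.1, for $1\le j\le J$,*

$$\mathbb E|S_j|\le\mathbb E(T_j-T_{j-1}+1)+3\lambda_{j-1}\sum_{k=1}^N\sum_{i=1}^m\mathbb E\kappa_{ki}.$$

*Proof.* For $k\le N+1$, let $I_k$ be the set of $i$ such that $h_{ji}$ is inactive on all batches before $\mathcal B_k$. Put

$$\mathcal B'_k=\{x\in\mathcal B_k:\|z(x)\|\le\theta_{j-1}\}.$$

When this set is nonempty, let $\alpha_{ki}$ and $\beta_{ki}$ be the minimum and maximum of $h_{ji}$ on it. Let

$$t_{ki}=\max\{\alpha_{ki'}:i'\in I_k,\ i'\ne i\},\qquad\max\varnothing=-\infty.$$

By Lemma 3.1, with $\kappa_{N+1,i}=0$, we have $\beta_{ki}-\alpha_{ki}\le\lambda_j\theta_{j-1}\kappa_{ki}$.

Let $i\in S_j$, and suppose that $h_{ji}$ is first active in the batch $\mathcal B_k$, at a point $x$. By Lemma 3.2(i), $T_{j-1}\le k\le T_j$ and $x\in\mathcal B'_k$. Moreover, $\beta_{ki}\ge h_{ji}(x)=f(x)\ge t_{ki}$. For each $k$, at most one $i\in I_k$ satisfies $\alpha_{ki}>t_{ki}$. Such indices account for at most $T_j-T_{j-1}+1$ elements of $S_j$. Each remaining element satisfies, for some $k$,

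$$i\in I_k,\qquad\mathcal B'_k\ne\varnothing,\qquad\alpha_{ki}\le t_{ki}\le\beta_{ki}. \tag{3.3}$$

Fix $k$ and $i$, and condition on all random variables except $\gamma_{ji}$. This variable occurs only in $h_{ji}$, so the run with $h_{ji}$ deleted is now fixed. On the event $i\in I_k$, property (D) shows that $\mathcal B'_k$ and $t_{ki}$ take the values they have in that fixed run.

Therefore (3.3) confines $\lambda_jr_j\gamma_{ji}$ to a fixed interval of length at most $\lambda_j\theta_{j-1}\kappa_{ki}$. The density of $\gamma_{ji}$ is at most 3, and $\theta_{j-1}=\lambda_{j-1}r_j$. So (3.3) has conditional probability at most $3\lambda_{j-1}\kappa_{ki}$. Summing over $k$ and $i$ proves the lemma. ■

**Theorem 3.1.** *Let (A) hold, $n\ge64$, $0\le s\le e^n$ and $0<\epsilon\le1$. Then*

$$N_s(\epsilon)\ge c\max\Big\{\Phi\big(\min\{\epsilon^{-2},K\}\big),\ \frac{\Phi(\epsilon^{-2})}{s+1}\Big\}.$$

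*Proof.* Put $H=\min\{\epsilon^{-2},K\}$ if $s\ge1$, and $H=\epsilon^{-2}$ if $s=0$. Querying the points of each batch one at a time gives $N_0(\epsilon)\le(s+1)N_s(\epsilon)$. It is therefore enough to prove $N_s(\epsilon)\ge c\Phi(H)$. Since $N_s(\epsilon)\ge1$, we may assume that $H\ge32\cdot160^2$. In (3.2) choose

$$m=\min\{n_1,\lfloor H/160^2\rfloor\},\qquad J=\Big\lfloor\log_{20}\frac{\sqrt{H/m}}8\Big\rfloor,\qquad\lambda_0=\epsilon\sqrt H.$$

Then $m\ge32$, $J\ge1$, $\lambda_0\le1$ and

$$\theta_J=\frac{\lambda_020^{-J}}{8\sqrt m}\ge\frac{\lambda_0}{\sqrt H}=\epsilon.$$

Thus Lemma 3.3 applies to a method with $N=N_s(\epsilon)$ iterations as in Definition 2.1. Summing Lemmas 3.3 and 3.4 over $j$, we obtain

$$\frac{Jm}{16}\le N+J+4\lambda_0\sum_{k=1}^N\sum_{i=1}^m\mathbb E\kappa_{ki}.$$

The last term vanishes if $s=0$. If $s\ge1$ it is at most $CN$, because $\lambda_0m\le\epsilon H^{3/2}\le\Gamma$. Since $J\le Jm/32$, we conclude that $N\ge cJm$.

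If $m=\lfloor H/160^2\rfloor$, then $Jm\ge cH\ge c\Phi(H)$. Otherwise $m=n_1$ and $H\ge n$, so that $Jm\ge cn\log(H/m)\ge c\Phi(H)$. ■

**Corollary 3.1.** *Let $X=\mathbb R^n$. Theorem 3.1 remains true if the vectors $\mu_{ka}\in\mathbb R^n$ have an arbitrary joint distribution independent of $f$, even if all of them are shown to the method before it starts.*

*Proof.* Draw a uniformly distributed orthogonal matrix $O$, run the method on $f\circ O\in\mathcal F(\mathbb R^n)$, and return $O\hat x$. This gives a method with the same guarantee and with patterns $O\mu_{ka}$. Every nonzero difference of two pattern points now has a uniformly distributed direction. That is all that case (b) of Lemma 3.1 uses. The rest of the proof requires only that the patterns and the random bits be independent of $f$. ■

## 4 Methods attaining the lower bound

The upper bounds in this section do not need (A). Let $Y=X\cap B(0,1)$. We use two known facts.

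**(F1)** A closed half-space that contains the barycenter of a log-concave probability density has mass at least $1/e$ [18, Lemma 5.12].

**(F2)** A probability density equal to $e^{-\beta\|v\|^2/2}$ times a log-concave function has variance at most $1/\beta$ in every unit direction [4, Theorem 5.1].

The next lemma combines (F1) with the Gaussian comparison of [14] and the treatment of constraints in [9].

**Lemma 4.1.** *Let $\rho>0$. There is a rule that proposes $q_t\in Y$ and then receives $d_t\in B(0,1)$, for $t=1,2,\dots$, with the following property. If some $x_*\in Y$ satisfies $\langle d_t,q_t-x_*\rangle\ge\rho$ for all $t\le T$, then $T\le4\Phi(64\rho^{-2})$.*

*Proof.* Let $r=\rho/8$, and let $\psi_0$ be the density of $\mathcal N(0,(r^2+1/n)I)$. Let $\hat q_t$ be the barycenter of $\psi_{t-1}$, and propose $q_t=P_Y(\hat q_t)$. Let $d'_t$ be the unit vector along $\hat q_t-q_t$, or zero if these points coincide. Put

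$$\psi_t(v)=\psi_{t-1}(v)e^{-l_t(v)},\qquad l_t(v)=\big(1+\langle d_t+d'_t,v-\hat q_t\rangle/\rho\big)_+.$$

Each $\psi_t$ is log-concave. By (F1), each update multiplies the total mass by at most $1-e^{-1}(1-e^{-1})\le e^{-1/4}$.

We have $\langle d_t,\hat q_t-x_*\rangle\ge\rho-\|\hat q_t-q_t\|$ and $\langle d'_t,\hat q_t-x_*\rangle\ge\|\hat q_t-q_t\|$. Hence $l_t(v)\le\langle d_t+d'_t,v-x_*\rangle_+/\rho$. The mean of $l_t$ under $Q=\mathcal N(x_*,r^2I)$ is therefore at most $r/\rho=1/8$. Jensen's inequality and the formula for the relative entropy of two Gaussian laws give

$$-\frac T4\ge\log\int\psi_T\ge-\frac T8-\operatorname{KL}(Q\,\|\,\psi_0)\ge-\frac T8-\frac n2\log\Big(1+\frac1{nr^2}\Big).$$

This is the stated bound. ■

**Lemma 4.2.** *Let $\pi$ be the measure with density $e^{-\beta\|v\|^2/2}$. If $S'\subseteq S$ are convex bodies with $\pi$-barycenters $q'$ and $q$, then*

$$\|q'-q\|^2\le\frac2\beta\log\frac{\pi(S)}{\pi(S')}.$$

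*Proof.* The function $h\mapsto\log\big(\pi(S)^{-1}\int_Se^{\langle h,v-q\rangle}d\pi\big)$ vanishes at zero together with its gradient. Its Hessian is at most $I/\beta$ by (F2), so the function is at most $\|h\|^2/(2\beta)$. By Jensen's inequality on $S'$, it is at least $\log(\pi(S')/\pi(S))+\langle h,q'-q\rangle$. Take $h=\beta(q'-q)$. ■

As in [12], we perturb the iterates into the interior. Fix $\nu$ with $B(\nu,1)\subseteq X$ and $\|\nu\|=\omega$. For $0<\eta\le1$ put

$$\delta=\frac\eta{8(1+\omega)},\qquad\varphi(y)=f(y+\delta\nu).$$

For $\bar x\in Y$, sampling $\varphi$ in $B(\bar x,\delta)$ is allowed by Step 1, and $|\varphi(y)-f(\bar x)|\le\eta/8$ on this ball.

Call a queried point $y$ *good* if $\varphi(y)\le f_*+2\eta$. If some queried point is good, then the center $\bar x$ with the least value of $\varphi$ satisfies $f(\bar x)\le f_*+3\eta$. We call this center the *record*.

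For an interior point $y$ of $\operatorname{dom}\varphi$, select $g(y)\in\partial\varphi(y)$ and define the cut

$$\ell_y(v)=\langle g(y),v-y\rangle+\eta.$$

Here $\|g(y)\|\le1$, and $\ell_y\le4$ on $Y$ whenever $y\in Y+B(0,\delta)$. On the set $Y_*=x_*+\frac\eta4(Y-x_*)\subseteq Y$ we have $\varphi\le f_*+\eta$. The subgradient inequality therefore gives

$$y\text{ is not good}\quad\Longrightarrow\quad\ell_y<0\text{ on }Y_*. \tag{4.1}$$

Let $s\ge1$. The following procedure has parameters $\eta$, $N$, $0<\tau\le1/2$ and $1\le b\le n/2$. Put

$$\Lambda=b+\log(32/\eta),\qquad\sigma=\frac{\delta b}{\sqrt{32n\Lambda}},\qquad\rho=\frac\sigma\tau.$$

The procedure uses a *target rule*, specified later. This rule assigns to the pair $(k,a)$ a point $q_{ka}\in Y$ that depends only on the samples preceding the $a$-th sample of iteration $k$.

**Sampling procedure with averaged targets.**

*Step 1. (Initialization)* Take $w_1\in Y$ and set $k=1$.

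*Step 2. (Sampling)* Put $\bar x_k=(1-\tau)w_k+\tau q_{k1}$. Query $\varphi$ at $\bar x_k$ and at the samples $y_{ka}=\bar x_k+\delta\mu_{ka}$, $a=1,\dots,s$.

*Step 3. (Averaging)* Call $(k,a)$ *near* if $\|q_{ka}-q_{k1}\|\le\rho$, and *far* otherwise. Put $w_{ka}=(1-\tau)w_k+\tau q_{ka}$ for near pairs and $w_{ka}=w_k$ for far pairs. Set $w_{k+1}=\frac1s\sum_{a=1}^sw_{ka}$. If $k=N$, return the record. Otherwise increase $k$ and repeat Step 2.

Our target rules can become undefined only after a good sample, in which case the procedure returns the record at once. For the analysis put

$$v_{ka}=\ell_{y_{ka}}(q_{ka})_+,\qquad\delta'=(1-b/n)\delta,\qquad F(w)=\mathbb E\varphi(w+\delta'\mu),$$

where $\mu$ is uniform in $B(0,1)$. The function $F$ is convex, and $f_*\le F\le f+\eta/8$ on $Y$.

**Lemma 4.3.** *Let $\mathbb E_{ka}$ denote expectation conditional on the samples preceding $y_{ka}$. If $(k,a)$ is near, then*

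$$F(w_{ka})-F(w_k)\le\frac\tau{1-\tau}\Big(e^{2b}\,\mathbb E_{ka}v_{ka}-\frac34\eta\Big).$$

*Proof.* Fix the preceding samples and let $y=w_{ka}+\delta'\mu$. Since $w_{ka}-w_k=\frac\tau{1-\tau}(q_{ka}-w_{ka})$, convexity gives

$$F(w_{ka})-F(w_k)\le\mathbb E\langle g(y),w_{ka}-w_k\rangle\le\frac\tau{1-\tau}\Big(\mathbb E\ell_y(q_{ka})-\frac78\eta\Big). \tag{4.2}$$

The vector $h=w_{ka}-\bar x_k$ satisfies $\|h\|^2\le\sigma^2\le\delta^2b/(2n)$, while $\delta^2-\delta'^2\ge\delta^2b/n$. Thus $y\notin B(\bar x_k,\delta)$ implies $\langle h,\mu\rangle>\delta b/(4n)$. By (3.1), this has probability at most $e^{-\Lambda}\le\eta/32$.

Inside $B(\bar x_k,\delta)$, the density of $y$ is at most $(1-b/n)^{-n}\le e^{2b}$ times that of $y_{ka}$. Hence $\mathbb E\ell_y(q_{ka})\le e^{2b}\mathbb E_{ka}v_{ka}+\eta/8$. Substitution into (4.2) completes the proof. ■

**Lemma 4.4.** *Let $f(w_1)\le f_*+\Delta$ with $\Delta\ge\eta$. Suppose that there are numbers $R<N$ and $V$ with the following properties.*

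*(i) If no sample is good, at most $R$ iterations contain a far pair.*

*(ii) The sum of $v_{ka}$ over the near pairs preceding the first good sample, or over all near pairs if there is none, is at most $V$.*

*Then*

$$\mathbb P\{\text{no sample is good}\}\le\frac4{3(N-R)}\Big(\frac{2\Delta}{\tau\eta}+\frac{e^{2b}(V+4)}{s\eta}\Big).$$

*Proof.* Let $\chi_{ka}$ indicate that $(k,a)$ is near and that no earlier sample is good. It is determined by the samples preceding $y_{ka}$. Let $k'$ be the iteration of the first good sample, or $N$ if there is none. Put

$$\tilde w=\frac1s\sum_a\big(\chi_{k'a}w_{k'a}+(1-\chi_{k'a})w_{k'}\big)\in Y.$$

By convexity and telescoping,

$$\frac1s\sum_{k,a}\chi_{ka}\big(F(w_{ka})-F(w_k)\big)\ge F(\tilde w)-F(w_1)\ge-2\Delta.$$

Also $\sum\chi_{ka}v_{ka}\le V+4$, since the first good sample contributes at most 4. Applying Lemma 4.3 and taking expectations, we get

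$$\frac34\eta\;\mathbb E\Big[\frac1s\sum_{k,a}\chi_{ka}\Big]\le\frac{2\Delta}\tau+\frac{e^{2b}(V+4)}s.$$

If no sample is good, the expression in brackets is at least $N-R$. ■

Part (i) of the next theorem is the usual sequential rate, which we include for completeness.

**Theorem 4.1.** *Let $n\ge2$ and $0<\epsilon\le1$.*

*(i) For all $s\ge0$, $N_s(\epsilon)\le N_0(\epsilon)\le C\Phi(\epsilon^{-2})$.*

*(ii) Let $s\ge1$ and $1\le b\le n/2$. With probability at least $7/8$, a sampling method finds an $\epsilon$-optimal point of $Y$ within the following number of iterations:*

$$C\Big(\frac{(1+\omega)^2\,n\,(b+\log(2/\epsilon))}{b^2\epsilon^2}\Big)^{1/3}+\frac{Ce^{4b}}s\min\Big\{\frac1{\epsilon^2},\frac{\sqrt{n\log(2/\epsilon)}}\epsilon\Big\}. \tag{4.3}$$

*Proof.* (i) Let $\eta=\epsilon/3$. Apply Lemma 4.1 with $\rho=\eta$ and $d_t=g(q_t)$. By (4.1), one of the first $\lfloor4\Phi(64\eta^{-2})\rfloor+1$ proposals is good. Return the record.

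(ii) Take $\beta=n\log(4/\eta)$ in Lemma 4.2. Let $q_{ka}$ be the $\pi$-barycenter of

$$\{v\in Y:\ell_y(v)\le0\text{ for every sample }y\text{ preceding }y_{ka}\}.$$

Until a good sample occurs, these nested sets contain $Y_*$, and

$$\pi(Y_*)/\pi(Y)\ge e^{-\beta/2}(\eta/4)^n=e^{-3\beta/2}.$$

By Lemma 4.2, along any subsequence of these targets the squared distances between consecutive terms sum to at most 3. We may thus take $R=3/\rho^2$.

The target following $q_{ka}$ satisfies the cut $\ell_{y_{ka}}\le0$, so its distance from $q_{ka}$ is at least $v_{ka}$. Hence $\sum v_{ka}^2\le3$ before the first good sample. By (F1), each cut with $v_{ka}>0$ removes at least a fraction $1/e$ of the remaining mass, so there are at most $4\beta$ such cuts. We may thus take $V=\sqrt{3\min\{Ns,4\beta\}}$.

Choose $\tau=\sigma^{2/3}\le1/4$ and $\Delta=6\eta$. Then $R=3\sigma^{-2/3}$. By Lemma 4.4, the procedure reduces the error bound from $6\eta$ to $3\eta$ with probability at least $1/2$ when

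$$N=\lceil CT(\eta)\rceil,\qquad T(\eta)=\sigma^{-2/3}+\frac{e^{4b}}s\min\{\eta^{-2},\sqrt\beta/\eta\}.$$

Start from the origin, whose error is at most 1. Run stages with $\eta_j=2^j\epsilon/3$ for $j=\lceil\log_2(1/\epsilon)\rceil-1,\dots,0$. In stage $j$, make $j+4$ independent runs from the current point and keep their overall record. The probability that some stage fails is at most $\sum_{j\ge0}2^{-j-4}=1/8$. Since $1\le T(\eta_j)\le2^{-2j/3}T(\eta_0)$, the total number of iterations is at most $CT(\epsilon/3)$, which is bounded by (4.3). ■

**Theorem 4.2.** *There is an absolute constant $n_0$ such that, if (A) holds, $n\ge n_0$, $n^2\le s\le e^n$ and $0<\epsilon\le1$, then*

$$N_s(\epsilon)\asymp\Phi\big(\min\{\epsilon^{-2},K\}\big).$$

*Proof.* By Theorems 3.1 and 4.1(i), it remains to show that $N_s(\epsilon)\le C\Phi(K)$. Take $b=(\log s)/20$, which lies in $[1,n/2]$ for large $n$. We use

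$$\epsilon^{-2}=K^3/\Gamma^2\le K^3L/n. \tag{4.4}$$

(a) $K>n^{7/6}$. Since $L\le2n$, (4.4) gives $\epsilon^{-2}/n\le K^3\le(K/n)^{21}$. Hence $\Phi(\epsilon^{-2})\le21\Phi(K)$, and Theorem 4.1(i) applies.

In the remaining cases, (4.4) gives $1/\epsilon\le n^{5/4}\sqrt L$, so that $b+\log(2/\epsilon)\asymp b\asymp L$.

(b) $K\le n$. The first term of (4.3) is at most $CK$. By (4.4), the second is at most $Cs^{-4/5}nLK\le CK$. Finally, $K\le C\Phi(K)$.

(c) $n<K\le n^{7/6}$. Put $r=(K/n)^{3/2}\le n^{1/4}$ and $\Delta=r\epsilon$. Since $(\Gamma/\Delta)^{2/3}=n$, case (b) provides $w_1\in Y$ with error at most $\Delta$ in $Cn$ iterations, with probability at least $7/8$. If $\Delta>1$, simply take $w_1=0$.

Now run the procedure once with $\eta=\epsilon/3$ and $\tau=r/n$. Then

$$\sigma\asymp\epsilon/\Gamma,\qquad\rho\asymp n^{-1/2}r^{-2},\qquad\frac{2\Delta}{\tau\eta}=6n.$$

We use a different target rule. Let $q_{k1}$ be the current proposal of Lemma 4.1. Let $q_{ka}$ be its projection onto

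$$\{v\in Y:\ell_{y_{ka'}}(v)\le0\text{ for }1\le a'<a\}.$$

Until a good sample occurs, these sets contain $x_*$, and the projection inequality gives

$$\|q_{k,a+1}-q_{k1}\|^2\ge\|q_{ka}-q_{k1}\|^2+\|q_{k,a+1}-q_{ka}\|^2\ge\|q_{ka}-q_{k1}\|^2+v_{ka}^2.$$

Thus the near pairs of an iteration form an initial segment. The last of them has $v_{ka}\le4$, and the others have $\sum v_{ka}^2\le\rho^2$. So we may take $V=N(\rho\sqrt s+4)$.

If $(k,s)$ is near, we keep the proposal for the next iteration. If it is far, we give the rule of Lemma 4.1 the unit vector $d$ along $q_{k1}-q_{ks}$. As long as no sample is good, the projection inequality yields $\langle d,q_{k1}-x_*\rangle>\rho$. Hence we may take

$$R=4\Phi(64\rho^{-2})\le Cn\log(1+r^4)\le C\Phi(K).$$

Let $N=\lceil2R\rceil+200n$. Since $\rho/\epsilon\le Cn/\Gamma\le C\sqrt{nL}$ and $n\le\sqrt s$,

$$\frac{e^{2b}(V+4)}{Ns\eta}\le Cs^{1/10}\Big(\frac\rho{\epsilon\sqrt s}+\frac1{\epsilon s}\Big)\le Cs^{-3/20}\sqrt L.$$

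Lemma 4.4 bounds the failure probability by $0.08+Cs^{-3/20}\sqrt L$, which is at most $1/8$ for large $n$. The whole method succeeds with probability at least $3/4$ and uses at most $C\Phi(K)$ iterations. ■

**Remark 4.1.** *For $X=\mathbb R^n$, take $b=1$ and choose $s$ to balance the terms of (4.3). Up to logarithmic factors, this gives $n^{1/3}\epsilon^{-2/3}$ iterations and $n^{1/3}\epsilon^{-2/3}+\min\{\epsilon^{-2},\sqrt n/\epsilon\}$ gradients in total. The bounds in [8, 13] have $\epsilon^{-2}$ in place of the minimum. Those methods, however, tolerate noisy gradients and do not compute barycenters.*

## 5 The gain from sampling for two common domains

The largest factor by which $s$ samples reduce the optimal worst-case number of iterations is

$$G_s=\sup_{0<\epsilon\le1}\frac{N_0(\epsilon)}{N_s(\epsilon)}.$$

We first estimate it in general, enlarging $n_0$ if necessary.

**Theorem 5.1.** *Let (A) hold, $n\ge n_0$ and $1\le s\le e^n$. Put $A=\max\{1,(nL/(1+\omega)^2)^{1/3}\}$. Then*

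$$\frac{c\min\{s,A\}}{(\log n)^{2/3}}\le G_s\le C\min\{s,A\}.$$

*If $s\ge n$, then $G_s\asymp A$, and this order is attained at $\epsilon=n^{-1/2}$.*

*Proof.* By Theorems 3.1 and 4.1(i), $N_0(\epsilon)\asymp\Phi(\epsilon^{-2})$ and $G_s\le Cs$. Put $t=\epsilon^{-2}/n$. Then $K/n\ge t^{1/3}/A$, and so

$$\Phi(\epsilon^{-2})\le3n\log(1+t^{1/3})\le3An\log(1+t^{1/3}/A)\le3A\Phi(K).$$

Theorem 3.1 now gives $G_s\le CA$.

For the lower estimates take $\epsilon=n^{-1/2}$, so that $N_0(\epsilon)\asymp n$. We may assume $A>1$, since $N_s\le N_0$. Then $K=n/A$. If $s<n$, (4.3) with $b=1$ gives

$$N_s(\epsilon)\le Cn\big((\log n)^{2/3}/A+1/s\big).$$

If $s\ge n$, (4.3) with $b=(\log s)/8$ gives $N_s(\epsilon)\le Cn(1/A+1/\sqrt s)$. In this case $A\le(sL)^{1/3}\le C\sqrt s$, which completes the proof. ■

### 5.1 Affine space

This is the type of domain in the nuclear norm experiment of [12], with $n$ the dimension of the feasible set. Here $\omega=0$. For $n\ge n_0$ and $n^2\le s\le e^n$, Theorem 4.2 reads

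$$N_s(\epsilon)\asymp\begin{cases}\epsilon^{-2},&(L/n)^{1/4}\le\epsilon\le1,\\[2pt](n/L)^{1/3}\epsilon^{-2/3},&1/(n\sqrt L)\le\epsilon\le(L/n)^{1/4},\\[2pt]n\log\dfrac2{n\sqrt L\,\epsilon},&\epsilon\le1/(n\sqrt L).\end{cases}$$

By Corollary 3.1, no pattern chosen in advance improves on the uniform ball by more than a constant factor in this range of $s$. Theorem 5.1 shows that, up to logarithmic factors, the best gain grows linearly in $s$ until $s$ is about $n^{1/3}$. For $n\le s\le e^n$ it has order $(n\log s)^{1/3}$.

### 5.2 Nonnegative orthant

This is the domain of the other two experiments of [12]. Here $\omega=\sqrt n$ and $A\asymp L^{1/3}$. For $n\ge n_0$, $1\le s\le e^n$ and every $0<\epsilon\le1$, we obtain

$$N_s(\epsilon)\ge\frac{c\,N_0(\epsilon)}{(\log(s+2))^{1/3}}.$$

The factor is sharp when $s\ge n$. Moreover, $K\ge\epsilon^{-2}$ whenever $\epsilon^{-2}\le n/\sqrt L$. In that range $N_s(\epsilon)\asymp\epsilon^{-2}$, so no use of the samples improves the guarantee of the sampling SGM by more than a constant factor.

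**Remark 5.1.** *The difference between the two domains comes from the condition $B(x_k,\delta_k)\subseteq X$. Suppose that a 1-Lipschitz convex extension $\tilde f$ of $f$ can be sampled outside the orthant. Then one can minimize $\tilde f+\operatorname{dist}(\cdot,X)$ over $\mathbb R^n$ and project the result, and the upper bounds of Section 5.1 apply.*

**Remark 5.2.** *We have not determined $N_s(\epsilon)$ at every accuracy when $s<n^2$. In particular, on $\mathbb R^n$ with $s<\sqrt n$ and $n^{-1}<\epsilon<n^{-1/2}$, Theorems 3.1 and 4.1 can differ by a power of $n$.*
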